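# The Linear Programming Threshold for Approximation by Small-Depth Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trevisan used linear programming to give NC algorithms whose approximation ratios approach 3/4 for MAX SAT, 1/2 for MAX DIRECTED CUT, and $2^{1-k}$ for boolean MAX $k$CSP. Better ratios are achievable in polynomial time. We show that these three numbers are exact thresholds for parallel time. Every smaller constant ratio is achieved by non-uniform circuits of polynomial size and constant depth. Every larger constant ratio requires depth $\Omega(\log n/\log\log n)$ at polynomial size, and hence as much time on a CRCW PRAM with polynomially many processors. The lower bound uses no complexity assumption. It holds for randomized algorithms that only have to *estimate the optimum* of bounded-degree instances. The same threshold occurs for every maximum constraint satisfaction problem defined by finitely many predicates over a finite alphabet, at the integrality ratio of its basic linear programming relaxation. The main tool is a multiplicative bound on what a small-depth circuit can learn about the root of a noisy broadcast process on a tree.

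## 1 Introduction

One way to design a parallel approximation algorithm is to solve a linear programming (LP) relaxation approximately and round its solution with limited independence. Trevisan [Tre98] did this for constraint satisfaction problems, using the positive linear programming algorithm of Luby and Nisan [LN93]. Up to lower order terms, he obtained the ratios 3/4 for MAX SAT, 1/2 for MAX DIRECTED CUT, and $2^{1-k}$ for MAX $k$CSP. Semidefinite programming now gives, respectively, .7968 [ABZ05], .874 [LLZ02], and $\Omega(k/2^k)$ [CMM09] in polynomial time.

This makes the LP ratios look like limitations of one technique. We ask whether they are also a property of parallel computation: *does the parallel time needed to approximate a problem change at its LP ratio?*

We prove that it does. We measure parallel time by the depth of polynomial-size, non-uniform circuits with unbounded fan-in AND and OR gates. Let $\mathcal F$ be a finite family of predicates over a finite alphabet, and let $\alpha(\mathcal F)$ be the integrality ratio of the basic LP relaxation of MAX CSP$(\mathcal F)$.

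**Below the LP ratio.** For every fixed $\epsilon>0$, deterministic circuits of constant depth and polynomial size find an $(\alpha(\mathcal F)-\epsilon)$-approximate assignment (Theorem 6). The weights and the degrees may be arbitrary.

**Above the LP ratio.** For every fixed $\epsilon>0$ with $\alpha(\mathcal F)+\epsilon\le 1$, estimating the optimum within a factor $\alpha(\mathcal F)+\epsilon$ requires depth $\Omega(\log n/\log\log n)$ at polynomial size. At any constant depth $d$ it requires size $\exp(n^{\Omega(1/d)})$ (Corollary 13). In fact, every integrality gap instance gives two distributions that have almost the same gap between their optima, and that smaller circuits cannot tell apart (Theorem 12).

Every function in NC$^1$ has polynomial-size circuits of depth $O(\log n/\log\log n)$ [CSV84]. An asymptotically larger depth bound would therefore separate NP from non-uniform NC$^1$.

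**Specific problems.** The threshold is 3/4 for MAX SAT, with clauses of any length. It is $2^{1-k}$ for boolean MAX $k$CSP, and 1/2 for MAX DIRECTED CUT and MAX CUT. For example, a CRCW PRAM with polynomially many processors needs time $\Omega(\log n/\log\log n)$ to distinguish bounded-degree graphs in which some cut contains 99% of the edges from those in which no cut contains more than 51%.

**Relation to proof checking.** Trevisan showed that $q$-query verifiers with logarithmic randomness recognize only languages in P when the ratio of completeness to soundness exceeds $2^{q-1}$. For constant-depth verifiers and promise problems, we prove the analogous statement with non-uniform AC$^0$ in place of P, and we show that $2^{q-1}$ is optimal.

**The method.** We move continuously from a random instance to one with a noisy planted solution. The derivative of a circuit's acceptance probability has one term for each potential constraint. That term measures how much the event "this constraint is pivotal" reveals about the planted values of its variables. On a hypergraph of logarithmic girth, this information has to cross a deep noisy tree.

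An additive bound of $n^{-\gamma}$ on each term, for a small $\gamma$, would be useless, because there are $\Theta(n)$ terms. We prove a bound *relative to the probability of being pivotal*. These probabilities have a small sum, since small-depth circuits have low average sensitivity.

**Related results.** The basic LP is known to give the threshold for constant-query algorithms on bounded-degree instances (Yoshida [Yos11]) and for streaming algorithms (Fei, Minzer and Wang [FMW25]; see also [STV26]). Those lower bounds exploit restricted access to the input, whereas each of our gates may read all of it. Our way of blowing up a gap instance follows [Yos11]. Our rounding uses the variable folding of Raghavendra and Steurer [RS09], which [Yos11] adapted to linear programs.

Small-depth lower bounds for *finding* good solutions were proved by Gamarnik, Jagannath and Wein [GJW24] for some random optimization problems, and by Yoshida and Zhang [YZ26] for satisfiable MAX E3SAT at a constant ratio close to 1. They rest on the instability of the solution. This argument does not apply to the optimum value, which barely changes when a constraint is added. For parity constraints of arity at least three, hardness of estimation follows from bounded independence and Braverman's theorem [Bra10]. For constraints of arity two, cycles of logarithmic length block that route. We know of no earlier circuit lower bound that reaches the LP ratio for the specific problems above.

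Technically, the closest work is that of Moitra, Mossel and Sandon [MMS20]. They viewed a broadcast process as a sequence of random projections, and showed that AC$^0$ circuits guess the root of the Ising process with polynomially small additive advantage. We use their viewpoint. They spend $\Theta(\log n)$ levels of the tree on each layer of the circuit. We spend $O(\log\log n)$, treat general channels with positive entries, and obtain relative error. The combination of Russo's formula with average sensitivity appears in the work of Gamarnik, Mossel and Zadik [GMZ23] on sharp thresholds.

### Organization of the paper

Section 2 contains definitions and two known facts about circuits. Section 3 gives the algorithm. Section 4 proves the bound on broadcast processes, from which Section 5 derives the lower bound. Sections 6 and 7 treat specific problems and proof checking, and Section 8 lists open questions.

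## 2 Preliminaries

We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base 2. *Circuits* have unbounded fan-in AND and OR gates and are non-uniform. Negations count towards neither size nor depth. A randomized circuit is a distribution over circuits obeying the stated bounds.

A CRCW PRAM with polynomially many processors and polynomially bounded time $T$ is simulated by circuits of depth $O(T)$ and polynomial size [SV84]. Our depth lower bounds are thus also time lower bounds in that model. The letter $K$ denotes a constant, which may change from one occurrence to the next.

**Definition 1 (MAX CSP$(\mathcal F)$)** *Let $\mathcal F$ be a finite family of predicates of arity at most $k$ over a finite alphabet $\Sigma$, none of them identically false. An instance $I$ is a list of constraints on variables $x_1,\ldots,x_n$. Constraint $j$ applies some $f_j\in\mathcal F$ to a tuple $e_j$ of distinct variables, and has a non-negative weight $w_j$, given in binary. The value of an assignment is the fraction of the total weight that it satisfies, and $\mathsf{opt}(I)$ is the largest value.*

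In the analysis we normalize the weights so that $\sum_j w_j=1$. A random assignment shows that $\mathsf{opt}(I)\ge|\Sigma|^{-k}$, so small additive errors are also small relative errors. An *$r$-estimate* for $I$ is a number between $r\cdot\mathsf{opt}(I)$ and $\mathsf{opt}(I)$.

**Definition 2 (Basic LP)** *We let $\mathsf{lp}(I)$ be the optimum of*

$$
\begin{array}{lll}
\max & \sum_j w_j\,\mathbf E_{a\sim\mu_j}[f_j(a)] & \\
\text{s.t.} & \mu_v \text{ is a distribution on } \Sigma & \text{for all } v\in[n]\\
& \mu_j \text{ is a distribution on } \Sigma^{e_j} \text{ with marginals } (\mu_v)_{v\in e_j} & \text{for all } j.
\end{array}
$$

*The integrality ratio of $\mathcal F$ is $\alpha(\mathcal F)=\inf_I \mathsf{opt}(I)/\mathsf{lp}(I)$.*

**Theorem 3 ([Ajt83, AB84])** *For every fixed $\delta>0$, circuits of constant depth and polynomial size can count the ones in a string within a factor $1\pm\delta$.*

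Consequently such circuits can compute a *weighted average* $\sum_j w_jy_j/\sum_j w_j$ within any fixed additive error, when $y_1,\ldots,y_m$ come from a fixed finite set. To do so, scale the weights by a power of two so that the largest is about $m/\delta$, and drop the fractional parts. Then write the weights in unary and count separately for each possible value of $y_j$.

An input bit is *pivotal* if flipping it changes the output.

**Theorem 4 ([Bop97])** *Let $S\ge2$. On a uniformly random input, a circuit of depth $d$ with at most $S$ gates and at most $S$ inputs has at most $(K\log S)^d$ pivotal bits in expectation. Here $K$ is an absolute constant.*

## 3 Reaching the LP Ratio in Constant Depth

We first eliminate the distributions $\mu_j$. For $f\in\mathcal F$ of arity $r$, let $g_f(\nu_1,\ldots,\nu_r)$ be the largest expectation of $f$ under a distribution with marginals $\nu_1,\ldots,\nu_r$. By LP duality, $g_f$ is the minimum of finitely many rational affine functions that depend only on $f$. For $\boldsymbol\mu=(\mu_1,\ldots,\mu_n)$, put

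$$g(\boldsymbol\mu)=\sum_j w_j\,g_{f_j}\big((\mu_v)_{v\in e_j}\big).$$

Then $\mathsf{lp}(I)=\max g$.

**Theorem 5** *For every $\mathcal F$ and $\epsilon>0$ there is a finite set $\Gamma$ of distributions on $\Sigma$, with dyadic entries, such that circuits of constant depth and polynomial size find $\boldsymbol\mu\in\Gamma^n$ with $g(\boldsymbol\mu)\ge\mathsf{lp}(I)-\epsilon$.*

PROOF: We use projected supergradient ascent in the norm weighted by the degrees $d_v=\sum_{j:v\in e_j}w_j$. Note that $\sum_v d_v\le k$. Variables with $d_v=0$ are ignored. Let $1/\beta$ be a large integer, and let $\Gamma$ be $\beta^2$-dense in the simplex in the Euclidean norm. Start from any $\boldsymbol\mu^0\in\Gamma^n$.

At step $t$, each constraint $j$ selects an affine function that attains the minimum defining $g_{f_j}$ at $\boldsymbol\mu^t$. Let $a_{j,v}$ be the vector of coefficients of $\mu_v$ in this function, and put

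$$a_v=\frac1{d_v}\sum_{j:v\in e_j}w_ja_{j,v}.$$

Using weighted averages, compute a point $\tilde a_v$ of a fixed finite grid with $\|\tilde a_v-a_v\|\le\beta$. Let $\mu_v^{t+1}\in\Gamma$ be within $\beta^2$ of the projection of $\mu_v^t+\beta\tilde a_v$ onto the simplex. Apart from the averages, a step consists of table lookups, so it has constant depth.

Let $\boldsymbol\mu^*$ maximize $g$. Projection does not increase distances, and the vectors $a_v$ are bounded in terms of $\mathcal F$. Hence

$$\|\mu_v^{t+1}-\mu_v^*\|^2\le\|\mu_v^t-\mu_v^*\|^2-2\beta\langle a_v,\mu_v^*-\mu_v^t\rangle+O(\beta^2).$$

The selected affine functions are upper bounds that are tight at $\boldsymbol\mu^t$, so

$$\sum_v d_v\langle a_v,\mu_v^*-\mu_v^t\rangle\ge g(\boldsymbol\mu^*)-g(\boldsymbol\mu^t).$$

Multiply the first inequality by $d_v$, and sum over $v$ and over $0\le t<\beta^{-2}$. Since $\sum_v d_v\|\mu_v^0-\mu_v^*\|^2\le2k$, the average of $\mathsf{lp}(I)-g(\boldsymbol\mu^t)$ over these steps is $O(\beta)$. We estimate each $g(\boldsymbol\mu^t)$ within $\beta$ and output the iterate with the largest estimate. □

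**Theorem 6 (Approximation for MAX CSP$(\mathcal F)$)** *For every $\mathcal F$ and $\epsilon>0$, deterministic circuits of constant depth and polynomial size compute an $(\alpha(\mathcal F)-\epsilon)$-approximate assignment and an $(\alpha(\mathcal F)-\epsilon)$-estimate.*

PROOF: Compute $\boldsymbol\mu$ by Theorem 5, with a small error $\delta$. Fix a power of two $R\ge k^2/\delta$. Viewing the elements of $[n]$ and $[R]$ as binary vectors, consider the $\mathbf F_2$-linear colorings $\chi:[n]\to[R]$. There are polynomially many, and a random one gives two distinct variables the same color with probability $1/R$. So for some $\chi$, the constraints with a repeated color have weight at most $\delta$.

Delete these constraints, and rename each variable $v$ as $(\mu_v,\chi(v))\in\Gamma\times[R]$. Every remaining constraint still has distinct variables, so we obtain an instance of MAX CSP$(\mathcal F)$. Giving the variable $(\nu,i)$ the marginal $\nu$ yields an LP solution of weight at least $g(\boldsymbol\mu)-\delta$. By the definition of $\alpha(\mathcal F)$, there is a map $\sigma:\Gamma\times[R]\to\Sigma$ such that the assignment $x_v=\sigma(\mu_v,\chi(v))$ has value at least $\alpha(\mathcal F)(\mathsf{lp}(I)-2\delta)$ in $I$.

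The circuit tries all pairs $(\chi,\sigma)$ in parallel, estimates their values within $\delta$, and outputs the assignment with the largest estimate. That estimate, minus $\delta$, is its estimate of the optimum. The total additive loss is $O(\delta)$. □

## 4 On Circuits that Read a Broadcast Process

In this section we show that the acceptance probability of a small-depth circuit that reads a deep level of a noisy tree hardly depends on the root, even when that probability is small.

**Definition 7 ($\kappa$-noisy process)** *Let $0<\kappa\le1/2$. In a finite rooted tree, give each node $z$ a non-empty set $\Omega_z$ of at most $1/\kappa$ states. Give each non-root node $z$ a stochastic matrix $Q_z$, from the states of its parent to $\Omega_z$, whose entries are all at least $\kappa$. The root starts in a state $a$, and each other node $z$ draws its state $X_z$ from the state of its parent according to $Q_z$, using independent randomness. We denote the resulting law by $\mathbf{Pr}_a$. A* literal of level $h$ *is a statement "$X_z=y$", where $z$ has depth $h$.*

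**Theorem 8** *Let $S\ge2$, and let $G$ be a circuit of depth $d$ and size at most $S$ whose inputs are literals of level $h$ of a $\kappa$-noisy process. For any two root states $a,a'$,*

$$\mathbf{Pr}_a[G]-\mathbf{Pr}_{a'}[G]\le(K\log S)^{d+1}(1-\kappa)^h\cdot\mathbf{Pr}_a[G]+S^{-2},$$

*where $K$ depends only on $\kappa$.*

We realize the process as $X_z=\phi_z(X_{\mathrm{parent}(z)})$, with independent random maps $\phi_z$. With probability $\kappa|\Omega_z|$, the map $\phi_z$ is a uniformly random constant map. Otherwise each $\phi_z(a)$ is drawn independently, taking the value $y$ with probability proportional to $Q_z(a,y)-\kappa$. Thus

$$\mathbf{Pr}[\phi_z(a)=y]=Q_z(a,y),\qquad\mathbf{Pr}[\phi_z\equiv y]\ge\kappa.$$

Conditioning on the states imposes a single condition of the form $\phi_z(a)=y$ on each map. This gives the following property.

> (†) Start the process from a given state at some node, and condition on all the resulting states below it. The maps below that node remain independent, and each is constant with probability at least $\kappa$.

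The next lemma is a version of Håstad's switching lemma [Hås86] for these maps. Its proof is a weighted form of Razborov's encoding argument [Raz95, Bea94], with blocks as in the method of random projections [HRST17]. A query of a decision tree returns the state of one node.

**Lemma 9 (Switching)** *Let $r,L\ge1$ satisfy $(1-\kappa)^L\le\kappa^3/(8r)$, and let $\ell>L$. Let $F$ be a DNF in literals of level $\ell$, with at most $r$ literals per term. Draw the maps of the nodes at depths $\ell-L,\ldots,\ell$. With probability at least $1-2^{-r}$, the formula $F$ becomes a function of the states at depth $\ell-L-1$ that has a decision tree of depth at most $r$.*

PROOF: For a node $w$ at depth $\ell-L$, call the set of its descendants at depth $\ell$ the *block* of $w$. The maps at and below $w$ define a function $\Phi_w$, which sends a state $\xi_w$ of the parent of $w$ to a configuration of the block. The functions $\Phi_w$ are independent, and we write $\Phi=(\Phi_w)_w$.

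We treat the $\xi_w$ as separate variables. Identifying those that belong to the same parent cannot increase the depth of a decision tree. A node of the block of $w$ is *live* if its state under $\Phi_w$ depends on $\xi_w$. Put $\lambda=(1-\kappa)^L/\kappa$.

**Claim 1** *For every state $a$, every configuration $y$ of the block of $w$, and every node $z$ of that block,*

$$\mathbf{Pr}[\Phi_w(a)=y\text{ and }z\text{ is live}]\le\lambda\,\mathbf{Pr}[\Phi_w\equiv y].$$

PROOF: [Of Claim 1] If $z$ is live, none of the $L$ maps below $w$ on the path to $z$ is constant. By (†), the left side is at most $(1-\kappa)^L\,\mathbf{Pr}[\Phi_w(a)=y]$. Let $\rho(b)$ be the probability that the state $b$ at $w$ produces $y$. Then

$$\mathbf{Pr}[\Phi_w(a)=y]\le\sum_b\rho(b)\le\frac1\kappa\sum_b\mathbf{Pr}[\phi_w\equiv b]\,\rho(b)\le\frac1\kappa\mathbf{Pr}[\Phi_w\equiv y].\qquad\square$$

Order the terms of $F$. Given $\Phi$, consider the following decision tree, which works in rounds. It finds the first term that is satisfied by some extension of the answers received so far, and outputs 0 if there is none. Otherwise it queries every unqueried $\xi_w$ whose block contains a live node of that term. If there is nothing to query, the term is certainly true and the tree outputs 1. This tree computes $F$ under $\Phi$.

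Call $\Phi$ *bad* if it has positive probability and its tree has a branch with $u>r$ queries. Fix one such branch. Let $T_1,T_2,\ldots$ be the terms of its querying rounds, let $W_i$ be the set of nodes $w$ queried in round $i$, and let $\tau_w$ be the answers.

For each $w\in W_i$, choose a live node $z_w$ of its block that occurs in $T_i$. Also choose values $(\sigma_w)_{w\in W_i}$ that, together with the answers of the earlier rounds, satisfy $T_i$. Obtain $\Phi'$ from $\Phi$ by replacing each queried $\Phi_w$ with the constant function of value $\Phi_w(\sigma_w)$.

The *code* of $\Phi$ consists of $\Phi'$ and a list of $u$ records, one for each query in order. The record of $w$ gives the position of $z_w$ in its term, whether the query ends a round, and the indices of the states $\sigma_w$ and $\tau_w$. There are at most $(2r/\kappa^2)^u$ lists of length $u$.

**Claim 2** *The bad outcomes that have a given code with $u$ records have total probability at most $\lambda^u\,\mathbf{Pr}[\Phi']$.*

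PROOF: [Of Claim 2] Suppose we know the code, the sets $W_1,\ldots,W_{i-1}$, and the functions $\Phi_w$ for $w$ in these sets. Obtain $\Psi$ from $\Phi'$ by giving these blocks the constant values $\Phi_w(\tau_w)$.

Every configuration in the range of $\Psi$ is produced by $\Phi$ from an extension of the answers of the first $i-1$ rounds. It therefore satisfies no term before $T_i$. It does satisfy $T_i$: the literals in the blocks of $W_1\cup\cdots\cup W_i$ hold by the choice of $\sigma$, and the other literals concern nodes that are not live, so they hold for every value of $\xi$. Hence $T_i$ is the first term satisfied in the range of $\Psi$. The list then determines $W_i$ and the nodes $z_w$ for $w\in W_i$.

We can thus enumerate the outcomes with this code round by round. In round $i$ we choose, for each $w\in W_i$, a function $\Phi_w$ under which $z_w$ is live and $\Phi_w(\sigma_w)$ is the constant value of $\Phi'_w$. By Claim 1, the ratios $\mathbf{Pr}[\Phi_w]/\mathbf{Pr}[\Phi'_w]$ of these choices sum to at most $\lambda$. (Claim 1 also shows that the denominator is positive whenever there is a choice of positive probability.) On the unqueried blocks, $\Phi$ equals $\Phi'$. Summing the product of the ratios, from the last round back to the first, gives at most $\lambda^u$. □

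Summing over all codes, the probability of a bad outcome is at most

$$\sum_{u>r}(2r\lambda/\kappa^2)^u\le\sum_{u>r}4^{-u}\le2^{-r}.\qquad\square$$

PROOF: [Of Theorem 8] Let $r=\lceil3\log S\rceil$, and let $L$ be the least integer allowed by Lemma 9. By minimality, $(1-\kappa)^{L+1}\ge\kappa^3/(32r)$. Put $h'=h-d(L+1)$ and

$$\delta=r(1-\kappa)^{h'}\le r\,(32r/\kappa^3)^d(1-\kappa)^h.$$

It suffices to prove that $\mathbf{Pr}_{a'}[G]\ge(1-\delta)\mathbf{Pr}_a[G]-S^{-2}$. We may assume that $\delta<1$, and so $h'>0$.

Draw the maps from depth $h$ upwards, in $d$ stages of $L+1$ levels each. We maintain that after stage $i$, every gate of height at most $i$ has a decision tree of depth at most $r$ on the states at depth $h-i(L+1)$.

Existing trees survive a stage, because a query to a node can be answered by one query to its ancestor. A gate of the next height is an OR or an AND of such trees. So the gate or its negation is a DNF with at most $r$ literals per term, and Lemma 9 applies. The probability that this fails for some gate is at most $S2^{-r}\le S^{-2}$.

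Fix maps below depth $h'$ for which no gate fails. The event that $G$ accepts is now a disjoint union of events $\mathcal A$, each prescribing the states of at most $r$ nodes at depth $h'$. Given $\mathcal A$, let $\mathcal B$ be the event that each path from the root to one of these nodes contains a constant map. On $\mathcal B$, the states of these nodes do not depend on the root. By (†) and a union bound,

$$\mathbf{Pr}_{a'}[\mathcal A]\ge\mathbf{Pr}_{a'}[\mathcal A\cap\mathcal B]=\mathbf{Pr}_a[\mathcal A\cap\mathcal B]\ge(1-\delta)\mathbf{Pr}_a[\mathcal A].$$

Sum over $\mathcal A$, and average over the maps below depth $h'$. □

## 5 Beyond the LP Ratio

Let $H$ be a hypergraph with $m$ edges, each a tuple of at most $k$ distinct vertices. A *cycle* of length $\ell\ge2$ consists of distinct edges $e_1,\ldots,e_\ell$ and distinct vertices $v_i\in e_i\cap e_{i+1}$, with indices taken modulo $\ell$.

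**Definition 10 (Planted distributions)** *Suppose that each vertex $v$ has a distribution $\mu_v$ on $\Sigma$ whose non-zero probabilities are at least $\pi$, and that each edge $e$ has a distribution $\mu_e$ with marginals $(\mu_v)_{v\in e}$. Put $p=\pi^k/2$. For $a$ in the product of the supports, put*

$$\psi_e(a)=\frac{\mu_e(a)}{\prod_{v\in e}\mu_v(a_v)}.$$

*For $t\in[0,1]$, the distribution $P_t$ first draws independent labels $x_v\sim\mu_v$. Given the labels, it draws independent bits $b_e$ with*

$$\mathbf{Pr}[b_e=1\mid\mathbf x]=p\,\big(1-t+t\,\psi_e(x_e)\big).$$

*A circuit sees only $\mathbf b=(b_e)_e$.*

For $t\le1-\eta$, these conditional probabilities lie in $[p\eta,1/2]$. The constraints on the marginals imply that, for every $v\in e$ and every label $a$ in the support of $\mu_v$,

$$\mathbf E[\psi_e(x_e)\mid x_v=a]=1,\qquad\text{and so}\qquad\mathbf{Pr}[b_e=1\mid x_v=a]=p.\tag{1}$$

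**Theorem 11** *Let $0<\eta\le1/2$, $\kappa=\eta\pi^k$, $h\ge1$ and $S\ge\max\{m,2\}$. Suppose that $H$ has no cycle of length at most $2h$. Then every circuit $C$ of depth $d$ and size at most $S$ satisfies*

$$\big|P_{1-\eta}[C]-P_0[C]\big|\le(K\log S)^{2d+4}(1-\kappa)^h+K/S,$$

*where $K$ depends only on $k$, $\pi$ and $\eta$.*

PROOF: For an edge $e$, define

$$G_e^+=C|_{b_e=1}\wedge\neg C|_{b_e=0},\qquad G_e^-=C|_{b_e=0}\wedge\neg C|_{b_e=1}.$$

These circuits do not read $b_e$, and $b_e$ is pivotal exactly when one of them accepts. Given $\mathbf x$, the acceptance probability of $C$ is multilinear in the biases of the bits. Differentiating it gives Russo's formula

$$\frac{d}{dt}P_t[C]=p\sum_e\mathbf E_t\big[(\psi_e(x_e)-1)(G_e^+-G_e^-)\big].\tag{2}$$

Fix $t\le1-\eta$, an edge $e$, and $G\in\{G_e^+,G_e^-\}$. For $a$ in the product of the supports, let $A(a)=P_t[G\mid x_e=a]$. Put $\delta=(K\log S)^{d+4}(1-\kappa)^h$, with $K$ sufficiently large.

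**Claim 3** *If $a$ and $a'$ differ at only one vertex $u\in e$, then $A(a)-A(a')\le\delta A(a)+S^{-2}$.*

PROOF: [Of Claim 3] In $H-e$, let $V_u$ be the set of vertices within distance $h$ of $u$. Let $E_u$ be the set of edges that contain a vertex within distance $h-1$ of $u$. As there are no short cycles, $V_u$ contains no other vertex of $e$, and $(V_u,E_u)$ is a hypertree rooted at $u$. That is, each $f\in E_u$ has one parent vertex, its other vertices are its children, and each vertex of $V_u\setminus\{u\}$ is a child of exactly one edge. Any other edge of $H-e$ meets $V_u$ only at distance $h$ from $u$.

Generate each bit $b_f$ with $f\notin E_u\cup\{e\}$ by comparing its bias with an independent uniform number $U_f\in[0,1]$. We will condition on these numbers, on the labels outside $V_u$, and on the bits $(b_f)_{f\in E_u}$.

Given $x_u$, the joint law of the other labels in $V_u$ and the bits in $E_u$ is

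$$\prod_{f\in E_u}p^{b_f}(1-p)^{1-b_f}\cdot\prod_{f\in E_u}Q_f,\qquad\text{where}\quad Q_f=\frac{\mathbf{Pr}[b_f\mid x_f]}{p^{b_f}(1-p)^{1-b_f}}\prod_{v\text{ child of }f}\mu_v(x_v).$$

By (1), for either value of $b_f$, the factor $Q_f$ is a stochastic matrix from the label of the parent to the labels of the children. Its entries are at least $\kappa$, because the fraction is at least $\eta$ when $b_f=1$ and at least $1/2$ when $b_f=0$.

Summing out the labels from the leaves upwards shows that the law of $(b_f)_{f\in E_u}$ does not depend on $x_u$. So everything we condition on has the same law under $x_e=a$ as under $x_e=a'$.

After the conditioning, the labels in $V_u$ form a $\kappa$-noisy process. Its root is $u$, and its other nodes are the edges of $E_u$. The state of an edge is the tuple of labels of its children. An edge whose parent vertex is $u$ hangs from the root, and any other edge hangs from the edge that has its parent vertex as a child.

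Each input of $G$ is now a constant or a function of at most $k$ states at depth $h$. It is therefore a DNF of constant size in literals of level $h$. Thus $G$ becomes a circuit of depth at most $d+3$ and size $O(S)$ in these literals. Apply Theorem 8 and average over the conditioning. □

Any two tuples are joined by at most $k$ single changes, and every tuple has probability at least $\pi^k$. Claim 3 therefore gives

$$\max A-\min A\le k\delta\max A+kS^{-2}\le k\pi^{-k}\delta\,P_t[G]+kS^{-2}.$$

Now $\mathbf E_t[(\psi_e(x_e)-1)G]$ is the difference between the averages of $A$ under $\mu_e$ and under $\prod_{v\in e}\mu_v$. Its absolute value is thus at most $\max A-\min A$. From (2) we obtain

$$\Big|\frac{d}{dt}P_t[C]\Big|\le k\pi^{-k}\delta\sum_eP_t[b_e\text{ is pivotal}]+2kmS^{-2}.\tag{3}$$

**Claim 4** $\sum_eP_t[b_e\text{ is pivotal}]\le(K\log S)^d/(2p\eta)$.

PROOF: [Of Claim 4] Fix $\mathbf x$. Since all biases lie in $[p\eta,1/2]$, we can generate the bits as follows. Independently, each bit is declared *free* with probability $2p\eta$ and is then uniform. Otherwise it is drawn with a suitable bias. Once the non-free bits are fixed, Theorem 4 bounds the expected number of free pivotal bits by $(K\log S)^d$. Whether $b_e$ is pivotal depends only on the other bits, so it is independent of whether $b_e$ is free. □

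Substitute Claim 4 into (3), use $m\le S$, and integrate over $t\in[0,1-\eta]$. □

### 5.1 From integrality gaps to hard instances

For a list $H$ of $m$ constraints and $\mathbf b\in\{0,1\}^m$, let $H_{\mathbf b}$ be the instance with weights $\mathbf b$.

**Theorem 12 (Integrality gaps vs. circuits)** *Let $I_0$ be an instance of* MAX CSP$(\mathcal F)$ *with $\mathsf{lp}(I_0)=c>s=\mathsf{opt}(I_0)$, and let $\epsilon>0$. There are constants $K,\gamma,p>0$ such that, for all large $n$, there are a list $H$ of $m=\Theta(n)$ constraints on $n$ variables, with each variable in at most $K$ constraints, and distributions $P_{\rm yes},P_{\rm no}$ on $\{0,1\}^m$ with the following properties.*

1. *With probability $1-o(1)$, we have $\mathsf{opt}(H_{\mathbf b})\ge c-\epsilon$ under $P_{\rm yes}$ and $\mathsf{opt}(H_{\mathbf b})\le s+\epsilon$ under $P_{\rm no}$, and in both cases $\mathbf b$ has $(p+o(1))m$ ones.*
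2. *For $S\ge n$, every circuit $C$ of depth $d$ and size at most $S$ satisfies*
$$\big|P_{\rm yes}[C]-P_{\rm no}[C]\big|\le(K\log S)^{2d+4}\,n^{-\gamma}.$$

PROOF: Let $I_0$ have $n_0$ variables, and fix an optimal solution of its basic LP. Let $\pi$ be the least non-zero marginal probability in this solution, and let $p=\pi^k/2$. Fix a small $\eta>0$ and an integer $D\ge\max\{2,\ n_0\ln|\Sigma|/(p\eta)^2\}$. Put

$$N=\lfloor n/n_0\rfloor,\qquad M=DN,\qquad h=\left\lfloor\frac{\log N}{4\log(Dk^2)}\right\rfloor.$$

Make $N$ copies of each variable of $I_0$, leaving any remaining variables unused. For each constraint $j$ of $I_0$, draw $\lfloor w_jM\rfloor$ constraints of *type* $j$ independently. Each applies $f_j$ to independent uniform copies of the variables in $e_j$. For large $N$, the following three properties hold together with positive probability.

(a) *No assignment satisfies more than $(s+\eta)M$ constraints.* Fix an assignment. Choosing one copy of each variable gives an assignment to $I_0$, so the expected number of satisfied constraints is at most $sM$. By Hoeffding's inequality and a union bound, (a) fails with probability at most $|\Sigma|^{n_0N}e^{-2\eta^2M}=o(1)$.

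(b) *There are at most $\eta M$ cycles of length at most $2h$.* The expected number of cycles of length $\ell$ is at most $M^\ell k^{2\ell}N^{-\ell}=(Dk^2)^\ell$. The sum over $\ell\le2h$ is at most $2\sqrt N$, so (b) fails with probability $o(1)$.

(c) *At most $\eta M$ constraints share a variable with more than $2kD/\eta$ others.* A constraint meets at most $kD$ others in expectation. By two applications of Markov's inequality, (c) fails with probability at most 1/2.

Fix such an outcome. Delete the exceptional constraints of (c), and one constraint from each short cycle. The resulting list $H$ has bounded degree, no cycle of length at most $2h$, and $(1-3\eta)M\le m\le M$.

Give each copy of $v$ the distribution $\mu_v$, and each constraint of type $j$ the distribution $\mu_j$. Writing $f_e$ for the predicate of the constraint $e$, we have $\sum_e\mathbf E_{\mu_e}[f_e]\ge(c-3\eta)M$. Let $P_{\rm yes}=P_{1-\eta}$ and $P_{\rm no}=P_0$. Since $h=\Omega(\log n)$ and $m=O(n)$, Part (2) follows from Theorem 11.

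For Part (1), note that $\sum_eb_e$ has mean $pm$ under both distributions. Under $P_{\rm yes}$ we also have

$$\mathbf E\Big[\sum_eb_ef_e(x_e)\Big]\ge p(1-\eta)\sum_e\mathbf E_{\mu_e}[f_e]\ge p(c-4\eta)M.$$

In both sums, terms that belong to disjoint constraints are independent, so the variances are $O(M)$. By Chebyshev's inequality, with probability $1-o(1)$ the vector $\mathbf b$ has $(p+o(1))m$ ones and, under $P_{\rm yes}$, the assignment $\mathbf x$ has value at least $c-5\eta$.

Under $P_{\rm no}$ the bits are independent with mean $p$. By (a) and Hoeffding's inequality, the probability that some assignment satisfies more than $p(s+2\eta)M$ constraints of weight one is at most $|\Sigma|^{n_0N}e^{-2p^2\eta^2M}=o(1)$. So with probability $1-o(1)$ the optimum is at most $(s+2\eta)/(1-4\eta)$. It remains to take $\eta$ small enough. □

**Corollary 13 (Hardness of MAX CSP$(\mathcal F)$)** *Fix $r$ with $\alpha(\mathcal F)<r\le1$. There are constants $K,\gamma>0$ such that the following holds for large $n$. Consider the instances with $n$ variables, weights in $\{0,1\}$, and degree at most $K$. Suppose that a randomized circuit of depth $d\ge1$ and size at most $S$, where $S\ge n$, either*

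1. *outputs an $r$-estimate with probability at least 2/3 on each of them, or*
2. *outputs an assignment of expected value at least $r\cdot\mathsf{opt}$ on each of them.*

*Then $(K\log S)^d\ge n^\gamma$. In particular, polynomial size forces $d=\Omega(\log n/\log\log n)$, and constant depth forces $S\ge\exp(n^{\Omega(1/d)})$.*

PROOF: Choose $I_0$ with $s<rc$, and then $\epsilon,\zeta>0$ with $r(c-\epsilon)=s+\epsilon+2\zeta$. Apply Theorem 12.

In the first case, compare the estimate with a fixed threshold strictly between $s+\epsilon$ and $r(c-\epsilon)$. This distinguishes $P_{\rm yes}$ from $P_{\rm no}$ with advantage $1/3-o(1)$.

In the second case, when $\mathsf{opt}\ge c-\epsilon$, the assignment has value at least $s+\epsilon+\zeta$ with probability at least $\zeta$. When $\mathsf{opt}\le s+\epsilon$, its value is at most $s+\epsilon$. Estimating the value within $\zeta/3$ gives advantage $\zeta-o(1)$.

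Either test adds constant depth and polynomial size, and we may fix its randomness. Part (2) of Theorem 12 then gives the claim, after adjusting $K$ and $\gamma$. □

**Remark 14** *The loss of $\epsilon$ in the completeness of Theorem 12 is necessary. Given an unweighted graph, repeatedly remove a ball whose outgoing edges number at most $\epsilon$ times its inner edges. A radius of $O(\epsilon^{-1}\log n)$ always suffices. If all these balls are bipartite, some cut contains a $1-\epsilon$ fraction of the edges. A graph with no such cut therefore has an odd cycle of length $O(\epsilon^{-1}\log n)$. Repeated squaring of boolean matrices distinguishes it from a bipartite graph in depth $O(\log\log n)$.*

## 6 The MAX SAT and MAX $k$CSP problems

We say that a problem has *threshold* $\alpha$ if every fixed ratio below $\alpha$ is achievable as in Theorem 6, and every fixed ratio in $(\alpha,1]$ obeys the lower bound of Corollary 13.

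**Theorem 15 (Threshold for MAX SAT)** *Weighted* MAX SAT *has threshold 3/4. The lower bound already holds for clauses of length two.*

PROOF: The four clauses of length two on two variables have optimum 3/4. Their LP value is 1, because each clause can use the uniform distribution on the two assignments that make exactly one of its literals true. Corollary 13 gives the lower bound.

For the algorithm we separate short and long clauses, as in [Tre98]. Apply Theorem 5, with error $\delta$, to the clauses with at most four literals, and let $t_v=\mu_v(\mathsf{true})$. Set $x_v$ to true with probability $1/4+t_v/2$.

Goemans and Williamson [GW94] (see [Tre98, Theorem 7]) show that this satisfies a clause with probability at least $\frac34\min\{1,y\}$, where $y$ is the sum of the probabilities of its literals under $\boldsymbol\mu$. For a short clause $j$, the union bound gives $\min\{1,y\}\ge g_{f_j}((\mu_v)_{v\in e_j})$. A longer clause is satisfied by one of its first five literals with probability at least $1-(3/4)^5>3/4$. The expected value is therefore at least $\frac34\mathsf{opt}-\delta$.

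Only 5-wise independence is used, and the probabilities are dyadic with a bounded number of bits. So a fixed sample space of polynomial size suffices. We estimate the values of all its assignments in parallel and output the one with the largest estimate. Since $\mathsf{opt}\ge1/2$, the additive losses are also small relative losses. □

Recall that MAX $k$CSP allows all boolean predicates of arity at most $k$, and that MAX $k$ CONJ SAT allows only conjunctions of literals.

**Theorem 16 (Threshold for MAX $k$CSP)** *For every $k\ge2$, both* MAX $k$CSP *and* MAX $k$ CONJ SAT *have threshold $2^{1-k}$.*

PROOF: We show that both integrality ratios equal $2^{1-k}$. Given an LP solution, set each $x_v$ to true independently with probability $\frac{k-1}{2k}+\frac1k\mu_v(\mathsf{true})$. By [Tre98, Theorem 10], each assignment $a$ to the variables of $e_j$ then occurs with probability at least

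$$2^{1-k}\min_{v\in e_j}\mu_v(a_v)\ge2^{1-k}\mu_j(a).$$

So both ratios are at least $2^{1-k}$.

Conversely, take all $2^k$ conjunctions on $k$ variables, as in [Tre98, Remark 11]. The optimum is $2^{-k}$. Give each conjunction the uniform distribution on its satisfying assignment and the complementary assignment. All marginals are then uniform, so the LP value is at least 1/2. □

### 6.1 The cut problems

**Corollary 17** MAX DIRECTED CUT *and* MAX CUT *have threshold 1/2.*

PROOF: Both are special cases of MAX 2CSP, so their integrality ratios are at least 1/2. For the converse, give each edge the uniform distribution on the two assignments that separate its endpoints. Large complete directed graphs then have LP value at least 1/2, while their optimum tends to 1/4. Large complete graphs have LP value 1, while their optimum tends to 1/2. □

The hard graphs are subgraphs of one fixed simple graph. The lower bound therefore also holds when the input is an adjacency matrix.

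## 7 Relations with Proof Checking

A *constant-depth $q$-query verifier* uses $O(\log n)$ random bits and a proof of polynomial length. Given the input and the random bits, a circuit of constant depth and polynomial size outputs a decision tree of depth $q$, which is then run on the proof. The verifier has completeness $c$ and soundness $s$ for a promise problem if every yes-instance has a proof accepted with probability at least $c$, and every proof for a no-instance is accepted with probability at most $s$. Here $0<s<c\le1$ are constants, and AC$^0$ is non-uniform.

**Theorem 18 (Constant-depth verifiers)** *Let $q\ge2$.*

1. *Every promise problem that has a constant-depth $q$-query verifier with $c/s>2^{q-1}$ is in* AC$^0$.
2. *For every $\epsilon>0$, some promise problem outside* AC$^0$ *has a non-adaptive constant-depth $q$-query verifier with $c/s>2^{q-1}-\epsilon$.*

PROOF: For Part (1), use the reduction of [Tre98, Theorem 18], which writes one conjunction for each random string and each accepting path of its tree. The number of conjunctions satisfied by a proof is proportional to its acceptance probability. The reduction has constant depth, since rejecting paths can simply be given weight zero. On a yes-instance, Theorem 16 then finds a proof accepted with probability at least $(2^{1-q}-\delta)c$, which exceeds $s$ for small $\delta$. Estimating the acceptance probability of this proof decides the problem.

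For Part (2), apply Theorem 12, with a small error $\delta$, to the gap instance of Theorem 16 with $k=q$. The input is a vector $\mathbf b$ promised to have $(1\pm\delta)pm$ ones. It is a yes-instance if $\mathsf{opt}(H_{\mathbf b})\ge1/2-\delta$, and a no-instance if $\mathsf{opt}(H_{\mathbf b})\le2^{-q}+\delta$. By Theorem 12, this problem is not in AC$^0$.

The verifier picks a constraint $e$ of $H$, uniformly up to statistical error $o(1)$. It accepts if $b_e=1$ and the proof satisfies $e$. As $\delta\to0$, its completeness approaches $p/2$ and its soundness approaches $p2^{-q}$, where $p=2^{-q-1}$ does not depend on $\delta$. □

## 8 Conclusions

For every finite constraint satisfaction problem with integrality ratio below 1, the depth needed by polynomial-size circuits jumps at that ratio from a constant to $\Omega(\log n/\log\log n)$. Trevisan asked whether parallel algorithms obey stronger non-approximability results than sequential ones. Our results give an exact and unconditional answer for parallel time $o(\log n/\log\log n)$. They do not settle the question for all of NC.

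Two further questions remain. The first is whether the threshold survives when parity gates are allowed, since both Theorem 4 and Lemma 9 fail for them. The second concerns satisfiable instances. Remark 14 shows that they can be much easier than nearly satisfiable ones, and we do not know how to classify their depth.
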